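# On the Gap Between Short-Time Objective Intelligibility and Mean-Square Error: Sharp Finite-Length Bounds Without Clipping and the Asymptotic Optimum With Clipping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Speech enhancement systems are usually designed for mean-square error but often evaluated by Short-Time Objective Intelligibility (STOI). Kolbæk, Tan and Jensen showed that the minimum mean-square error (MMSE) amplitude estimator asymptotically maximizes envelope linear correlation (ELC), which is STOI without clipping, if the frames are conditionally independent. We remove the independence assumption and the limit. For every envelope length $N\ge3$ and every posterior with finite variances and a non-constant mean envelope, the MMSE estimator loses at most $2\varepsilon/(1+\varepsilon)$ in expected ELC. Here $\varepsilon$ is the largest posterior covariance eigenvalue of the centered envelope, divided by the energy of its posterior mean. No smaller function of $\varepsilon$ is valid for all $N$. For conditionally independent frames with bounded $p$th central moments, $p\ge2$, and that energy at least proportional to $N$, the worst-case loss has exact order $N^{-\min(p-1,2)}$. We then restore the clipping. For stationary ergodic signals satisfying a conditional decorrelation condition and a mild condition on the dynamic range, we determine the best achievable STOI of an envelope as $N\to\infty$, and estimators that approach it. The MMSE estimator falls strictly short of this optimum even in the classical single-bin Gaussian model.

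## I. Introduction

Most speech enhancement algorithms minimize the mean-square error (MSE) of short-time spectral amplitudes (STSA) [1]. Their effect on intelligibility, however, is commonly predicted by STOI [2], which correlates clean and processed temporal envelopes. It is therefore important to know how much is lost by optimizing one criterion and measuring the other.

Several studies have optimized STOI or an approximation of it. In [3] this was done with binary masks, and in [4]–[6] with neural networks. The gains over MSE training in [4], [5] were small or absent.

Kolbæk, Tan and Jensen [7] gave a theoretical explanation. They derived the maximum mean envelope linear correlation (MMELC) estimator and, using the law of large numbers, showed that it becomes an affine transformation of the STSA-MMSE estimator as the envelope length $N$ grows. This result has three limitations. It assumes conditionally independent frames, although frames overlap and speech is correlated. It gives no bound at finite $N$, although STOI uses $N=30$. Finally, it omits the clipping stage of STOI, which is known experimentally to affect scores at low signal-to-noise ratios (SNRs) [8].

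Related questions have been studied outside speech processing. In [9] the mean was shown to maximize expected sample correlation for Gaussian vectors with equal variances and equal correlations. In [10] a corresponding identity was obtained for cosine similarity under isotropic noise. In [11] coordinate-wise decisions on binary vectors were shown to have large worst-case regret in cosine similarity. We know of no finite-length bound for general posteriors, and of no characterization of the Bayesian optimum of the clipped criterion.

In this paper we address all three limitations.

- Theorem 1 gives the exact worst-case ELC loss of the MMSE estimator in terms of one ratio of posterior moments, with no assumption on the dependence between frames.
- Theorem 2 gives the exact rate of convergence under conditional independence, for bounded $p$th moments and a mean envelope whose modulation does not die out.
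- Theorem 3 determines the asymptotic optimum of STOI with normalization and clipping, under stationarity, ergodicity, conditional decorrelation and a dynamic-range condition. The criterion that replaces MSE is a clipped MSE under an energy constraint.
- Theorem 4 compares the MMSE estimator with this optimum, for amplitudes that can be arbitrarily small. It identifies exactly when the equivalence returns as the clipping is weakened, and shows that it can fail at a fixed clipping level.

The study is theoretical. All proofs are given in the appendices.

## II. STFT-Domain Signal Model

We consider one one-third octave band of a short-time Fourier transform (STFT). Let $A_i\ge0$ be the clean band amplitude in frame $i$, i.e., the Euclidean norm of the clean STFT coefficients in the band. The clean envelope is $A=(A_1,\dots,A_N)^T$, where $N\ge3$.

Let $R$ denote everything the enhancement system observes. This may be the noisy envelope, as in [7], or an entire recording. An estimator is a measurable map $x=x(R)\in[0,\infty)^N$. We place no upper limit on the corresponding gains and do not model resynthesis of the waveform. The STSA-MMSE estimator is $\mu=\mathbb E[A\mid R]$.

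## III. Short-Time Objective Intelligibility

Let $H=I-\frac1N\mathbf 1\mathbf 1^T$ be the centering matrix. Put $e(a)=Ha/\|Ha\|$, with $e(a)=0$ if $Ha=0$. The ELC of two envelopes is

$$\rho(a,x)=e(a)^Te(x).$$

STOI first scales the estimate to the energy of the clean envelope and then clips it entry by entry [2]. Its score for one envelope is

$$d_c(a,x)=\rho\Big(a,\ \min\Big\{\frac{\|a\|}{\|x\|}\,x,\ c\,a\Big\}\Big),\tag{1}$$

with $d_c(a,0)=0$. STOI uses $c=1+10^{15/20}\approx6.62$, and we allow any $c>1$. The score of an utterance is the average of Eq. (1) over bands and envelope positions.

## IV. Envelope Linear Correlation Estimator

In this section and the next, we fix an observation and take all expectations under the posterior distribution. We assume $\mathbb E\|A\|^2<\infty$ and write

$$Z=HA,\qquad m=\mathbb EZ=H\mu,\qquad \alpha=\mathbb E\,e(A).$$

We also assume $m\ne0$, so that the MMSE envelope is not constant, and put $u=m/\|m\|$.

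The expected ELC of an estimate $x$ is $\alpha^Te(x)$. As shown in [7], for $\alpha\ne0$ it is maximized when $e(x)=\alpha/\|\alpha\|$, which defines the MMELC estimator. The optimal score, the MMSE score and their difference are therefore

$$\rho_*=\|\alpha\|,\qquad \rho_M=u^T\alpha,\qquad \Delta=\rho_*-\rho_M .$$

We describe the posterior by three dimensionless quantities:

$$\varepsilon=\frac{\lambda_{\max}(\operatorname{Cov}Z)}{\|m\|^2},\qquad \tau^2=\frac{\operatorname{Var}\|Z\|}{(\mathbb E\|Z\|)^2},\qquad \rho_0=\frac{\|m\|}{(\mathbb E\|Z\|^2)^{1/2}} .$$

Note that $\varepsilon$ involves only the largest eigenvalue. It can be small even when the total estimation error is large.

## V. Relation to STSA-MMSE Estimators at Finite Length

### A. Arbitrary Posteriors

The following result is proved in Appendix A.

**Theorem 1.** *For every $N\ge3$ and every posterior with finite second moments and $m\ne0$, the following hold.*

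*(a) The loss of the MMSE estimator satisfies*

$$\Delta\le\frac{2\varepsilon}{1+\varepsilon}.\tag{2}$$

*For each $\varepsilon>0$, the right-hand side equals the supremum of $\Delta$ over all lengths and all posteriors with that value of $\varepsilon$.*

*(b) We have $\Delta\le2\tau$ and*

$$\rho_*^2-\rho_M^2\le\min\big\{2\varepsilon(1-\rho_*^2),\ \tau^2(\tau+\sqrt\varepsilon)^2\big\}.\tag{3}$$

*(c) We have $\rho_M\ge\rho_0-2\varepsilon$. If $\rho_0>2\varepsilon$, the normalized estimators satisfy*

$$\Big\|\frac{\alpha}{\|\alpha\|}-e(\mu)\Big\|^2=\frac{2\Delta}{\rho_*}\le\frac{4\varepsilon}{\rho_0-2\varepsilon}.\tag{4}$$

To compare with [7], suppose that the posterior variances are at most $\sigma^2$ and that $\|m\|^2\ge\delta N$. Some non-degeneracy condition of this kind is implicit in [7], where $m$ is normalized. Then $\rho_0^2\ge\delta/(\delta+\sigma^2)$. Conditional independence gives $\varepsilon\le\sigma^2/(\delta N)$, and Eq. (4) gives the asymptotic equivalence with an explicit error.

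Much less than independence is needed. If $|\operatorname{Cov}(A_i,A_j)|\le\gamma_{|i-j|}$, then bounding the largest eigenvalue by the largest absolute row sum gives

$$\varepsilon\le\frac2{\delta N}\sum_{n<N}\gamma_n .$$

The equivalence thus holds whenever $\gamma_n\to0$, however slowly. No law of large numbers for $\|Z\|^2$ is required.

The bounds are also informative at $N=30$. If the posterior errors are uncorrelated with equal variances, then $\varepsilon=(\rho_0^{-2}-1)/29$. For $\rho_0=0.85$, part (c) gives $\rho_M>0.823$. Eq. (3) then gives $\Delta\le\varepsilon(1-\rho_M^2)/\rho_M<0.006$, whatever the shape of the posterior.

Finally, suppose that the real and imaginary parts of the clean STFT coefficients have a jointly Gaussian posterior whose covariance has largest eigenvalue at most $\kappa$. The posterior is Gaussian whenever speech and noise are jointly Gaussian and the noisy waveform is observed, for any frame overlap. The Gaussian Poincaré inequality [12] implies that every 1-Lipschitz function of these coefficients has variance at most $\kappa$. The map from the coefficients to $Z$ is 1-Lipschitz, so both $\varepsilon$ and $\tau^2$ are at most $\kappa/\|m\|^2$. If $\rho_M>0$, Eq. (3) yields

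$$\Delta\le\frac{2\kappa^2}{\rho_M\|m\|^4}.$$

This is $O(N^{-2})$ when $\kappa$ is bounded and $\|m\|^2\ge\delta N$.

### B. Conditionally Independent Frames

Under conditional independence, the worst-case rate can be determined exactly (see Appendix B).

**Theorem 2.** *Let $p\ge2$, $\delta>0$ and $N\ge4$. Consider all posteriors under which $A_1,\dots,A_N$ are independent, $\mathbb E|A_i-\mu_i|^p\le1$ for all $i$, and $\|m\|^2\ge\delta N$. There are constants $C_1,C_2>0$, depending only on $\delta$, such that over this class*

$$C_1N^{-\min(p-1,2)}\le\sup\Delta\le C_2N^{-\min(p-1,2)} .$$

In words, with bounded variances alone, independence does not improve the order $1/N$ given by Theorem 1. A bounded third moment improves it to $1/N^2$, and further moments do not help.

## VI. STOI-Optimal Estimators

We now turn to Eq. (1). The clipped estimate depends on the clean envelope, so the expected score is no longer an inner product with a fixed vector. From here on, expectations are unconditional unless indicated.

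### A. Assumptions

Let $R=(R_i)_{i\in\mathbb Z}$, with values $R_i$ in a standard Borel space, and let $s^2=\mathbb EA_0^2$.

- **(S1)** The process $(A_i,R_i)_{i\in\mathbb Z}$ is stationary and ergodic, $0<\operatorname{Var}A_0<\infty$, and the distribution of $A_i$ given $R$ depends only on $R_i$.
- **(S2)** For every bounded measurable $f$, $\ \mathbb E\,|\operatorname{Cov}(f(A_0),f(A_n)\mid R)|\to0$ as $n\to\infty$.
- **(S3)** $\Pr(cA_0<s)>0$.

The last part of (S1) is no restriction, because $R_i$ may be taken to be the entire recording shifted by $i$. Conditional independence is a special case of (S2). For the value of $c$ in STOI, (S3) says that the amplitude is sometimes more than about 16.4 dB below its root-mean-square level.

### B. Reduction to a Clipped Mean-Square Error

A *rule* is a random variable $h=h(R_0,W)\ge0$, where $W$ is uniform on $[0,1]$ and independent of the signals. It is *admissible* if $\mathbb Eh^2\le s^2$. Define

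$$v_c(h)=\operatorname{corr}\big(A_0,\min\{h,cA_0\}\big),\qquad V_c=\sup_{h\text{ admissible}}v_c(h),$$

where the correlation with a constant is taken to be zero. For $b\in\mathbb R$ and $k\ge0$, define the clipped squared error and its least expected value by

$$\ell_{b,k}(a,t)=\big(a-b-k\min\{t,ca\}\big)^2,\qquad \mathcal J(b,k)=\inf_{h\text{ admissible}}\mathbb E\,\ell_{b,k}(A_0,h).$$

**Theorem 3.** *Let $c>1$ and assume (S1)–(S3).*

*(a) With the supremum taken over all estimators,*

$$\lim_{N\to\infty}\ \sup_x\ \mathbb E\,d_c(A,x(R))=V_c .$$

*(b) Let $h$ be admissible, with $\min\{h,cA_0\}$ non-constant. Put $x_i=h(R_i,W_i)$, using independent copies $W_i$ of $W$, and add $\sqrt{N(s^2-\mathbb Eh^2)}$ to $x_N$. Then $d_c(A,x)\to v_c(h)$ in probability.*

*(c) We have*

$$(1-V_c^2)\operatorname{Var}A_0=\inf_{b\in\mathbb R,\ k\ge0}\mathcal J(b,k).\tag{5}$$

*Each $\mathcal J(b,k)$ is attained, and the minimizing rules along a minimizing sequence $(b,k)$ satisfy $v_c(h)\to V_c$. For each $(b,k)$ there is a $\lambda\ge0$ such that every minimizing rule almost surely satisfies*

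$$h\in\arg\min_{t\ge0}\ \big\{\mathbb E[\ell_{b,k}(A_0,t)\mid R_0]+\lambda t^2\big\}.\tag{6}$$

*Where $h>0$ and the posterior has no atom at $h/c$, the value $t=h$ solves*

$$k\,\mathbb E\big[(A_0-b-kt)\,1\{cA_0>t\}\mid R_0\big]=\lambda t.\tag{7}$$

The proof is given in Appendix C.

In words, maximizing STOI over all functions of the recording reduces asymptotically to a scalar problem in each frame, governed by three constants $b,k,\lambda$. Without the indicator, Eq. (7) makes $h$ an affine function of the conditional mean, which is the conclusion of [7]. With clipping, the posterior mass below $h/c$ drops out of the equation.

A reduction of this type, from a score of a whole sample to a population score, is known for the F-measure [13]. Our use of randomization and a Lagrange multiplier follows rate-distortion theory [14]. The particular difficulty here is that an estimator can make the denominator of the correlation arbitrarily small.

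## VII. Comparing the STSA-MMSE Estimator with the STOI Optimum

Assume in this section that $\Pr(A_0<a)>0$ for every $a>0$, which gives (S3) for every $c$. Write

$$\mu_0=\mathbb E[A_0\mid R_0],\qquad h_M=\frac{s\,\mu_0}{(\mathbb E\mu_0^2)^{1/2}} .$$

The variable $\min\{h_M,cA_0\}$ is non-constant, since it is positive when $A_0>0$ and has essential infimum zero. By Theorem 3(b) and the scale invariance of Eq. (1), the STOI of the MMSE estimator converges to $V_c^{\rm MMSE}=v_c(h_M)$.

Let $D=1\{A_0>0\}$, and let $p_+=\Pr(D=1\mid R_0)$ be the speech presence probability. Let $\mu_+=\mu_0/p_+$ be the conditional mean given that speech is present, with $\mu_+=0$ if $p_+=0$.

**Theorem 4.** *Assume (S1), (S2) and $\Pr(A_0<a)>0$ for every $a>0$.*

*(a) Suppose that $\mu_0$ is non-constant. Then $V_c\ge\operatorname{corr}(A_0,\mu_+D)$ for every $c>1$, and*

$$\lim_{c\to\infty}V_c=\operatorname{corr}(A_0,\mu_+D),\qquad \lim_{c\to\infty}V_c^{\rm MMSE}=\operatorname{corr}(A_0,\mu_0D).$$

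*The two limits agree if and only if $p_+$ is almost surely constant on $\{p_+>0\}$.*

*(b) Let $A_i=|S_i|$ and $R_i=|S_i+S_i'|$, where $(S_i)$ and $(S'_i)$ are independent i.i.d. sequences of zero-mean circular complex Gaussian variables with positive variances. For the value of $c$ used in STOI, $V_c^{\rm MMSE}<V_c$ at every SNR. If also $\operatorname{corr}(A_0,\mu_0)\ge1/3$, then no admissible affine function of $\mu_0$ attains $V_c$.*

*(c) For every $c>1$ and $\eta>0$ there is a model with i.i.d. frames, bounded amplitudes and non-constant $\mu_0$ in which $V_c=1$, while all estimators computed from the MMSE estimates alone satisfy $\limsup_N\mathbb E\,d_c\le\eta$.*

The proof is given in Appendix D.

By part (a), if speech is always present, the equivalence of [7] returns as the clipping is weakened. It does not return if the speech presence probability varies among positive values. The MMSE estimator $\mu_0=p_+\mu_+$ then contains the soft-decision factor of [1], [15], whereas STOI removes the speech-absent frames by itself, so that $\mu_+$ scores better in this limit.

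The models in (b) and (c) have conditionally independent frames and bounded posterior variances. The failure of the equivalence in them is caused by clipping alone. These are statements about the STOI score and not about human listeners.

## VIII. Conclusion

For ELC, the near-optimality of the STSA-MMSE estimator follows from the first two posterior moments. If the mean envelope is not constant, the loss is at most $2\varepsilon/(1+\varepsilon)$, and this function is the best possible. For conditionally independent frames with bounded $p$th moments and $\|m\|^2\ge\delta N$, the worst-case loss has order $N^{-\min(p-1,2)}$.

For STOI with clipping, and under (S1)–(S3), the asymptotically equivalent criterion is a clipped MSE under an energy constraint. The MMSE estimator need not attain the resulting optimum. This part of the analysis concerns one envelope as $N\to\infty$, and it does not determine the size of the STOI gap for natural speech at $N=30$.

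## Appendix A: Bounding the Loss by Two Moments

This appendix proves Theorem 1. Scale so that $\|m\|=1$. Choose a unit vector $v$ orthogonal to $u$ and $\mathbf 1$, and an angle $\varphi\in[0,\pi/2]$, such that

$$\alpha=\rho_*w,\qquad w=u\cos2\varphi+v\sin2\varphi .$$

Put $U=e(A)$, $X=u^TZ$ and $Y=v^TZ$. Then $\mathbb EX=1$, $\mathbb EY=0$, and both variances are at most $\varepsilon$.

*Proof of Eq. (2).* We use a quadratic majorant, as in the classical proof of Cantelli's inequality. Let $s_1=\sin\varphi$ and

$$f(x,y)=\frac{s_1\,(y\cos\varphi-x\sin\varphi)_+}{\sqrt{x^2+y^2}},\qquad f(0,0)=0 .$$

Since $w-u=2s_1(v\cos\varphi-u\sin\varphi)$ and $\|Z\|^2\ge X^2+Y^2$,

$$\Delta=(w-u)^T\alpha\le2\,\mathbb Ef(X,Y).$$

We claim that

$$f(x,y)\le s_1(x-1)^2+(1-s_1)y^2 .\tag{8}$$

This is clear if $f(x,y)=0$. It is also clear if $x\le0$, because $f\le s_1$. In the remaining case $(x,y)=r(\cos\psi,\sin\psi)$ with $r>0$ and $0<\varphi<\psi<\pi/2$. Put $s_2=\sin(\psi-\varphi)$ and $s_3=\cos\psi$, so that $f=s_1s_2$. The minimum over $r$ of the right-hand side of Eq. (8) is

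$$\frac{s_1(1-s_1)(1-s_3^2)}{s_1s_3^2+(1-s_1)(1-s_3^2)} .$$

It therefore suffices to prove

$$s_1s_2s_3^2\le(1-s_1)(1-s_2)(1-s_3^2).\tag{9}$$

Squaring $s_3+s_1s_2=\cos\varphi\cos(\psi-\varphi)$ gives

$$s_1^2+s_2^2+s_3^2+2s_1s_2s_3=1 .$$

Hence $1-s_1^2\ge2s_2s_3(1+s_1)$, that is, $1-s_1\ge2s_2s_3$. The same holds with the indices permuted. Consequently

$$(1-s_1)(1-s_2)\ge4s_1s_2s_3^2,\qquad 1-s_3^2\ge2s_1s_2(1+s_3)\ge4s_1s_2s_3^2 .$$

At least one of the two left-hand sides is at least $1/4$. Indeed, if $1-s_3^2<1/4$, then $s_1,s_2\le\sin\psi<1/2$. This proves Eq. (9), and hence Eq. (8).

The function $f$ is invariant under positive scaling. Applying Eq. (8) at $(X,Y)/(1+\varepsilon)$ gives

$$\mathbb Ef(X,Y)\le\frac{s_1(\varepsilon+\varepsilon^2)+(1-s_1)\varepsilon}{(1+\varepsilon)^2}\le\frac{\varepsilon}{1+\varepsilon}.$$

*Sharpness.* Fix $\varepsilon>0$ and $0<\theta<\varepsilon/(1+\varepsilon)$. Let $X=-\eta$ with probability $\theta$, and $X=t:=(1+\theta\eta)/(1-\theta)$ otherwise. Then $\mathbb EX=1$, and $\operatorname{Var}X=\theta(1+\eta)^2/(1-\theta)<\varepsilon$ for small $\eta>0$.

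Take a unit vector $u\perp\mathbf 1$. Independently of $X$, let $G$ be uniform over an orthonormal basis of $\{\mathbf 1,u\}^\perp$ and its negatives. Set

$$Z=Xu+1\{X>0\}\,TG,\qquad T^2=\frac{\varepsilon(N-2)}{1-\theta},$$

and add a constant vector to obtain a nonnegative $A$. Then $m=u$, the largest covariance eigenvalue is $\varepsilon$, and

$$\alpha=\Big(-\theta+\frac{(1-\theta)t}{\sqrt{t^2+T^2}}\Big)u .$$

Thus $\Delta\to2\theta$ as $N\to\infty$. Letting $\theta\uparrow\varepsilon/(1+\varepsilon)$ completes part (a).

*Part (b).* Let $U_1=u^TU$, $U_2=v^TU$ and $\beta=\mathbb EU_2=(\rho_*^2-\rho_M^2)^{1/2}$. Since $U$ is parallel to $Z$, we have $XU_2=YU_1$. Taking expectations gives

$$\beta=\operatorname{Cov}(Y,U_1)-\operatorname{Cov}(X,U_2).$$

By the Cauchy–Schwarz inequality,

$$\beta^2\le2\varepsilon(\operatorname{Var}U_1+\operatorname{Var}U_2)\le2\varepsilon(1-\rho_*^2).$$

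Next, let $z=\mathbb E\|Z\|\ge1$ and $Q=1-\|Z\|/z$. Then $\mathbb EQ^2=\tau^2$ and $U=Z/z+QU$. It follows that $(\mathbb EU_2^2)^{1/2}\le\sqrt\varepsilon+\tau$, and so

$$\beta=\mathbb E[QU_2]\le\tau(\sqrt\varepsilon+\tau).$$

Moreover, $\Delta=(w-u)^T(u/z+\mathbb E[QU])\le2\tau$, because $(w-u)^Tu\le0$.

*Part (c).* The lower bound on $\rho_M$ is trivial if $\varepsilon\ge1$, so let $\varepsilon<1$. The inequality $\sqrt{x_+}\ge x(3-x)/2$ holds for all real $x$ and gives $\mathbb E\sqrt{X_+}\ge1-\varepsilon/2$. By the Cauchy–Schwarz inequality,

$$1-\varepsilon\le\big(\mathbb E\sqrt{X_+}\big)^2\le\mathbb E(U_1)_+\ \mathbb E\|Z\|\le\mathbb E(U_1)_+/\rho_0 .$$

Chebyshev's inequality gives $\Pr(X<0)\le\varepsilon$. Hence $\rho_M\ge\rho_0(1-\varepsilon)-\varepsilon\ge\rho_0-2\varepsilon$. Finally, $\Delta=\rho_*(1-w^Tu)=\rho_*\|w-u\|^2/2$, which together with Eq. (2) gives Eq. (4). ∎

## Appendix B: Rates for Independent Frames

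This appendix proves Theorem 2. Put $q=\min(p,3)$, $\xi=A-\mu$ and $M=\|m\|$.

*Upper bound.* Let $g(t)=\max\{t,M^2/4\}^{-1/2}$. This function takes values in $(0,2/M]$ and has Lipschitz constant $4/M^3$.

Take $v$ and $\beta$ as in Appendix A, so that $v^TZ=v^T\xi$. The variables $v^TU$ and $(v^T\xi)\,g(\|Z\|^2)$ differ by at most one, and they differ only if $\|Z\|<M/2$. That event implies $u^T\xi<-M/2$, so its probability is at most $4/M^2$. Therefore

$$\beta\le\frac4{M^2}+\sum_i|v_i|\,\big|\mathbb E[\xi_i\,g(\|Z\|^2)]\big| .$$

Let $Z^{(i)}$ be obtained from $Z=m+H\xi$ by replacing $\xi_i$ with zero. It is independent of $\xi_i$, and

$$\|Z\|^2-\|Z^{(i)}\|^2=2\xi_iZ^{(i)}_i+(1-1/N)\xi_i^2,\qquad \mathbb E|Z_i^{(i)}|\le|m_i|+N^{-1/2}.$$

Since $1\le q-1\le2$, we have $\min\{4\xi_i^2/M^3,\,2/M\}\le4|\xi_i|^{q-1}/M^q$. Hence

$$\big|g(\|Z\|^2)-g(\|Z^{(i)}\|^2)\big|\le\frac{8|\xi_i||Z_i^{(i)}|}{M^3}+\frac{4|\xi_i|^{q-1}}{M^q}.$$

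Using $\mathbb E[\xi_i\,g(\|Z^{(i)}\|^2)]=0$, the moment bound and the Cauchy–Schwarz inequality, we obtain

$$\beta\le\frac4{M^2}+\frac{8(M+1)}{M^3}+\frac{4\sqrt N}{M^q}\le C(\delta)\,N^{(1-q)/2}.$$

By Theorem 1(c), $\rho_M\ge\frac12\sqrt{\delta/(1+\delta)}$ for all $N\ge N_0(\delta)$. For these $N$, the bound follows from $\Delta\le\beta^2/(2\rho_M)$. For smaller $N$ it follows from $\Delta\le2$.

*Lower bound.* Let $n=\lfloor N/4\rfloor$. Choose

$$(L,\theta)=(\sqrt N,\,N^{-p/2})\ \text{ if }p<3,\qquad (L,\theta)=(1,\,1/4)\ \text{ if }p\ge3 .$$

In both cases $\theta\le1/4$, $L^2\le N$ and $L^2\theta\le L^p\theta\le1$.

Let $\xi_i=L(B_i-\theta)$ for $i\le n$, with independent Bernoulli($\theta$) variables $B_i$, and let $\xi_i=0$ otherwise. Let $m\perp\mathbf 1$ be supported on the indices above $2n$, with $\|m\|^2=\delta N$. Then $A=m+\xi+\text{const}\cdot\mathbf 1$ belongs to the class.

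Write $T=\sum_{i\le n}(B_i-\theta)$ and $Q_0=\delta N+L^2n\theta(1-\theta)$. Direct calculation gives

$$\|Z\|^2=Q_0+L^2T\,(1-2\theta-T/N),$$

and the last factor lies in $[1/4,1]$.

Let $v$ have entries $(2n)^{-1/2}$ for $i\le n$, entries $-(2n)^{-1/2}$ for $n<i\le2n$, and zeros elsewhere. Then $v\perp u$ and $v^TZ=LT/\sqrt{2n}$. Since $\mathbb ET=0$,

$$\begin{aligned}-v^T\alpha&=\frac L{\sqrt{2n}}\,\mathbb E\big[T\,(Q_0^{-1/2}-\|Z\|^{-1})\big]\\ &\ge\frac{L^3}{8\sqrt{2n}}\,\mathbb E\frac{T^2}{(Q_0+L^2|T|)^{3/2}}\\ &\ge\frac{L^3}{8\sqrt{2n}}\cdot\frac{\mathbb ET^2}{(Q_0+L^2\,\mathbb E|T|^3/\mathbb ET^2)^{3/2}} .\end{aligned}$$

The first inequality is the mean value theorem. The second is Jensen's inequality for the distribution weighted by $T^2$.

The binomial fourth moment satisfies $\mathbb ET^4\le(1+3n\theta)\mathbb ET^2$, so $\mathbb E|T|^3/\mathbb ET^2\le1+2n\theta$. The bracket in the last denominator is therefore at most $(\delta+2)N$. Since $\mathbb ET^2\ge3n\theta/4$ and $n\ge N/8$,

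$$|v^T\alpha|\ge C'(\delta)\,L^3\theta/N\ge\tfrac14C'(\delta)\,N^{(1-q)/2}$$

for some $C'(\delta)>0$. The claim follows from $2\Delta\ge\rho_*^2-\rho_M^2\ge(v^T\alpha)^2$. ∎

## Appendix C: Maximizing the Clipped Correlation

This appendix proves Theorem 3. We write $|z|_N=\|z\|/\sqrt N$ and denote the right-hand side of Eq. (5) by $\mathcal J_*$.

### 1) The single-frame problem

Linear regression gives, for every rule,

$$\min_{b,\ k\ge0}\mathbb E\,\ell_{b,k}(A_0,h)=\big(1-\max\{v_c(h),0\}^2\big)\operatorname{Var}A_0 .$$

Also $V_c>0$, because by (S3) the variable $\min\{s,cA_0\}$ is a non-constant nondecreasing function of $A_0$. This proves Eq. (5) and the statement about minimizing sequences.

Fix $(b,k)$, write $\ell=\ell_{b,k}$, and put $\bar\ell(r,t)=\mathbb E[\ell(A_0,t)\mid R_0=r]$. We have $0\le\ell(a,t)\le C(1+a^2)$ uniformly in $t$, so $\bar\ell$ is continuous in $t$.

To see that $\mathcal J(b,k)$ is attained, regard the posterior distribution $\Pi$ of $A_0$ as a random element of the Polish space of probability measures on $[0,\infty)$. Both $\mathbb E\ell(A_0,h)$ and $\mathbb Eh^2$ are expectations of nonnegative lower semicontinuous functions of $(\Pi,h)$. Along a minimizing sequence the joint laws of $(\Pi,h)$ are tight, because the law of $\Pi$ is fixed and $\mathbb Eh^2\le s^2$. A weak limit point is then feasible and optimal. It is realized by a rule that uses $W$ to sample $h$ given $\Pi$.

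The function $P\mapsto\inf\{\mathbb E\ell(A_0,h):\mathbb Eh^2\le P\}$ is finite and nonincreasing on $[0,\infty)$. It is convex because rules can be mixed. It therefore has a subgradient $-\lambda\le0$ at $s^2>0$, so every square-integrable rule satisfies

$$\mathbb E[\bar\ell(R_0,h)+\lambda h^2]\ge\mathcal J(b,k)+\lambda s^2 .$$

Let $\Phi(r)=\inf_{t\ge0}\{\bar\ell(r,t)+\lambda t^2\}$. Then $0\le\Phi(r)\le\bar\ell(r,0)$, so $\Phi(R_0)$ is integrable. Apply the last inequality to the rule that picks the best of the first $n$ nonnegative rationals, and let $n\to\infty$. Dominated convergence gives

$$\mathbb E\Phi(R_0)\ge\mathcal J(b,k)+\lambda s^2 .\tag{10}$$

A minimizing admissible rule has $\mathbb E[\bar\ell(R_0,h)+\lambda h^2]\le\mathcal J(b,k)+\lambda s^2$. By Eq. (10), it attains $\Phi(R_0)$ almost surely, which is Eq. (6). Differentiation under the expectation gives Eq. (7). This proves part (c).

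### 2) Achievability

The process $(A_i,R_i,W_i)$ is ergodic, being the product of an ergodic process and an independent i.i.d. one. Let $h_i=h(R_i,W_i)$. For the estimator in part (b), the ergodic theorem gives $|x|_N\to s$ and $|A|_N\to s$ in probability. The normalization factor $\theta_N=\|A\|/\|x\|$ thus tends to one.

In the norm $|\cdot|_N$, the clipped vector in Eq. (1) differs from $(\min\{h_i,cA_i\})_i$ by at most

$$|\theta_N-1|\ |(h_i)_i|_N+cA_N/\sqrt N,$$

which tends to zero in probability. The ergodic theorem now gives part (b). Some fixed realization of $(W_i)$ does at least as well as the average, so the lower limit in part (a) is at least $V_c$.

For the converse, fix an arbitrary sequence of estimators, one for each $N$.

### 3) A uniform law of large numbers

Order the frames by the size of $x_i$, breaking ties by index. This order depends only on $R$. Let $I_j$ be the set of the last $j$ frames in the order, and let $\mathcal M$ be the set of nonnegative vectors that are nondecreasing in it.

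For every bounded measurable $f$,

$$\mathbb E\max_{0\le j\le N}\Big|\frac1N\sum_{i\in I_j}\big(f(A_i)-\mathbb E[f(A_i)\mid R]\big)\Big|\to0 .\tag{11}$$

Indeed, for each $j$ the second moment of the normalized sum is at most

$$\eta_N=N^{-2}\sum_{i,l\le N}\mathbb E|\operatorname{Cov}(f(A_i),f(A_l)\mid R)|,$$

and $\eta_N\to0$ by stationarity and (S2). Restricting $j$ to the grid $\lfloor lN/J\rfloor$, $0\le l\le J$, changes the maximum by at most $2\sup|f|/J$. The left-hand side of Eq. (11) is thus at most $(J+1)\sqrt{\eta_N}+2\sup|f|/J$. Let $N\to\infty$ and then $J\to\infty$.

We deduce that, for fixed $(b,k)$,

$$\mathbb E\sup_{h\in\mathcal M}\Big|\frac1N\sum_{i}\big(\ell(A_i,h_i)-\bar\ell(R_i,h_i)\big)\Big|\to0 .\tag{12}$$

The part $\ell(a,t)1\{a>M\}$ of the loss contributes at most $2C\,\mathbb E[(1+A_0^2)1\{A_0>M\}]$, which is small for large $M$. The remaining part is

$$\ell(a,t)1\{a\le M\}=(a-b)^21\{a\le M\}+\int_0^{cM}1\{t>y\}f_y(a)\,dy,$$

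where the functions $f_y(a)=-2k(a-b-ky)1\{y<ca,\ a\le M\}$ are uniformly bounded. For $h\in\mathcal M$, every set $\{i:h_i>y\}$ is one of the $I_j$. Eq. (11) and bounded convergence in $y$ therefore prove Eq. (12).

If $|h|_N\le|A|_N$, then

$$\frac1N\sum_i\bar\ell(R_i,h_i)\ge\frac1N\sum_i\Phi(R_i)-\lambda|A|_N^2 .$$

By the ergodic theorem and Eq. (10), the right-hand side has a limit that is at least $\mathcal J_*$.

Replacing $(b,k)$ by $(b',k')$ changes $|A-b\mathbf 1-k\min\{h,cA\}|_N$ by at most $|b-b'|+c|k-k'||A|_N$, whatever $h$ is. A finite net therefore gives the following conclusion. For every compact $\mathcal K\subset\mathbb R\times[0,\infty)$ and every $\zeta>0$, with probability tending to one,

$$|A-b\mathbf 1-k\min\{h,cA\}|_N\ge\sqrt{\mathcal J_*}-\zeta\tag{13}$$

holds simultaneously for all $(b,k)\in\mathcal K$ and all $h\in\mathcal M$ with $|h|_N\le|A|_N$.

### 4) Reducing a large slope

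A nearly constant clipped vector can have an arbitrarily large regression slope, which Eq. (13) does not cover. The next lemma handles this case.

**Lemma 1.** *Let $k>K\ge1$, $L>0$ and $b\le L$. Define*

$$\omega=\frac{Kc-1}{kc-1},\qquad b'=\omega b,\qquad t'=\frac{(\min\{b+kt,L\}-b')_+}{K}.$$

*Then $t'$ is nondecreasing in $t$, $\ 0\le t'\le(L-b')/K$, and for all $a,t\ge0$,*

$$\sqrt{\ell_{b',K}(a,t')}\le\sqrt{\ell_{b,k}(a,t)}+(a-L)_+ .$$

*Proof.* The first two claims follow from $0<\omega<1$. For the third, put

$$g=\min\{b+kt,L\},\qquad z=b+kca-a,$$

and note that $b'+Kca-a=\omega z$. We modify the fitted value $b+k\min\{t,ca\}$ in three steps.

First, cap it at $L$. This increases the absolute error by at most $(a-L)_+$, and the error becomes $\min\{g-a,z\}$.

Second, replace $z$ by $\omega z$. For every real $y$ we have $|\min\{y,\omega z\}|\le|\min\{y,z\}|$. Indeed, if $z<0$, then $\min\{y,z\}\le\min\{y,\omega z\}\le0$. If $z\ge0$, the two minima either agree or satisfy $0\le\min\{y,\omega z\}\le\min\{y,z\}$. The fitted value is now $\min\{g,b'+Kca\}$.

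Third, replace $g$ by $\max\{g,b'\}=b'+Kt'$. Since $g\ge b$, this has an effect only if $b\le g<b'<0$. In that case the fitted value moves from $g$ to $b'$, which is closer to $a\ge0$. ∎

### 5) The converse

By (S3), choose $a_0\ge0$ and $p_0>0$ with $ca_0<s$ and $\Pr(A_0\le a_0)>p_0$. Given $0<\zeta<s$, choose $L\ge2s$ with $\mathbb E(A_0-L)_+^2<\zeta^2$. Then choose $K\ge1$ with

$$\frac{L+3s/\sqrt{p_0}}K\le\frac{s-ca_0}2 .$$

Let $B=2s+2sKc+3s/\sqrt{p_0}$ and $\mathcal K=[-B,B]\times[0,K]$. With probability tending to one, Eq. (13) holds, at least $p_0N$ frames have $A_i\le a_0$, and

$$\frac{s+ca_0}2\le|A|_N\le2s,\qquad |(A-L\mathbf 1)_+|_N\le\zeta .$$

Work on this event, and suppose that $d=d_c(A,x)>0$. Put $h=\|A\|x/\|x\|\in\mathcal M$, and let $(b,k)$ be the coefficients of the sample regression of $A$ on $\min\{h,cA\}$. Then $k>0$, $\ -2skc\le b\le2s$, and the residual has norm

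$$r_N:=|A-b\mathbf 1-k\min\{h,cA\}|_N=\sqrt{1-d^2}\ |HA|_N\le2s .$$

If $k\le K$, then $(b,k)\in\mathcal K$, and Eq. (13) gives $r_N\ge\sqrt{\mathcal J_*}-\zeta$.

If $k>K$, apply Lemma 1 to each entry. This gives $b'\le2s$ and $h'\in\mathcal M$ such that the residual of $(b',K,h')$ has norm at most $r_N+\zeta\le3s$. On the frames with $A_i\le a_0$, this residual is at least $-b'-Kca_0$. Hence

$$-b'\le Kca_0+3s/\sqrt{p_0},$$

so $(b',K)\in\mathcal K$. Furthermore, every entry of $h'$ satisfies

$$h_i'\le\frac{L-b'}K\le\frac{s+ca_0}2\le|A|_N .$$

Thus Eq. (13) applies to $(b',K,h')$ and gives $r_N+\zeta\ge\sqrt{\mathcal J_*}-\zeta$.

In both cases $\sqrt{1-d^2}\,|HA|_N\ge\sqrt{\mathcal J_*}-2\zeta$. Since $|HA|_N^2\to\operatorname{Var}A_0$ and $\zeta$ is arbitrary, Eq. (5) shows that $\Pr(d>V_c+\eta)\to0$ for every $\eta>0$. As $d\le1$, we obtain $\limsup_N\mathbb E\,d\le V_c$. The sequence of estimators was arbitrary, so part (a) follows. ∎

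## Appendix D: The STOI Gap of the MMSE Estimator

This appendix proves Theorem 4.

### 1) Weak clipping

We have $\mu_+D=\mathbb E[A_0\mid R_0,D]$, which is non-constant because $\mu_0$ is. Hence $\rho_+:=\operatorname{corr}(A_0,\mu_+D)$ is positive, and

$$(1-\rho_+^2)\operatorname{Var}A_0=\mathbb E[(A_0-\mu_+)^2D].$$

The rule $h=t\min\{\mu_+,L\}$ is admissible for small $t>0$. As $t\to0$ and then $L\to\infty$, the variable $\min\{h,cA_0\}/t$ converges in mean square to $\mu_+D$. This proves $V_c\ge\rho_+$.

Conversely, let $h$ be admissible with $v_c(h)\ge\rho_+/2$. Let

$$F=\min\{b+kh,\ b+kcA_0\}$$

be the linear regression of $A_0$ on $\min\{h,cA_0\}$. The regressor has variance at most $s^2$, so $k\ge\rho_+\sqrt{\operatorname{Var}A_0}/(2s)$.

Fix $0<2a_1<L$. Since $\mathbb E(A_0-F)^2\le s^2$, consideration of the event $\{A_0\le a_1\}$ gives

$$b+kca_1\ge-s/\sqrt{\Pr(A_0\le a_1)} .$$

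For all large $c$, uniformly in $h$, it follows that $b+kcA_0\ge L$ whenever $A_0\ge2a_1$.

Let $g$ be the projection of $b+kh$ onto $[0,L]$. On $\{2a_1\le A_0\le L\}$ it equals the projection of $F$, so $|A_0-F|\ge|A_0-g|$ there. Therefore

$$\mathbb E(A_0-F)^2\ge\mathbb E[(A_0-g)^2D]-L^2\Pr(0<A_0<2a_1)-\mathbb E[A_0^21\{A_0>L\}].$$

The first term is at least $\mathbb E[(A_0-\mu_+)^2D]$, because $g$ is a function of $(R_0,W)$. Letting $c\to\infty$, then $a_1\to0$, and then $L\to\infty$ gives $V_c\to\rho_+$.

For the MMSE estimator, $\min\{h_M,cA_0\}\to h_MD$ in mean square, and the limit is non-constant. Hence

$$V_c^{\rm MMSE}\to\operatorname{corr}(A_0,\mu_0D)=\rho_+\operatorname{corr}(\mu_+D,\ p_+\mu_+D).$$

If $D=1$ almost surely, then $p_+=1$ and the last correlation equals one. Otherwise both of its arguments vanish on an event of positive probability, so it equals one exactly when they are proportional. This means that $p_+$ is almost surely constant on $\{D=1\}$, or equivalently on $\{p_+>0\}$.

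### 2) The Gaussian model

After scaling, the posterior of $A_0$ is the law of $|\nu+G|$. Here $\nu$ is a positive multiple of $R_0$, and $G$ has independent standard normal real and imaginary parts. The posterior density is the Rician density [1]

$$f(a)=a\,e^{-(a^2+\nu^2)/2}I_0(a\nu),$$

where $I_0$, and $I_1$ below, denote modified Bessel functions. The variable $\nu$ has a positive density on $(0,\infty)$, and $\mu_0=\nu+O(1)$.

We show that no admissible rule $h=t\mu_0+\gamma$ with $0\le t<c$ attains $V_c$. Suppose that one does. It then attains $\mathcal J(b,k)$ for its regression coefficients $(b,k)$, and $k>0$. Put $y=h/c$. For almost every sufficiently large $\nu$ we have $h>0$, and Eq. (7) reads

$$k(\mu_0-b-kh)-\lambda h=k\,\mathbb E[(A_0-b-kh)1\{A_0\le y\}\mid\nu].\tag{14}$$

The right-hand side is $O(\nu)\Pr(|G|\ge\nu-y)$, which tends to zero as $\nu\to\infty$ because $t<c$. The left-hand side is affine in $\mu_0$, so it must vanish identically. Eq. (14) then gives

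$$\mathbb E[\,y-A_0\mid A_0\le y,\ \nu\,]=y-b-kh .\tag{15}$$

Now consider

$$\frac{f'(a)}{f(a)}=\frac1a-a+\nu\,\frac{I_1(a\nu)}{I_0(a\nu)} .$$

For $a\le\nu^{-1/2}$ and $\nu\ge1$, this is at least $\sqrt\nu-1$. For $\nu^{-1/2}<a\le y$, it is at least $(1-t/c-o(1))\nu$, since $I_1(z)/I_0(z)\to1$ as $z\to\infty$. Thus $f'\ge\beta(\nu)f$ on $(0,y]$, with $\beta(\nu)\to\infty$. Integration by parts gives

$$\beta(\nu)\int_0^y(y-a)f(a)\,da\le\int_0^y(y-a)f'(a)\,da=\int_0^yf(a)\,da .$$

The left-hand side of Eq. (15) is therefore positive and tends to zero. The right-hand side is affine in $\mu_0$, and $\mu_0\to\infty$. This is a contradiction.

It remains to check that $0\le t<c$ in the cases claimed. Since $A_0$ is Rayleigh distributed, $\mathbb EA_0=s\sqrt\pi/2$. The rule $h_M$ thus has $t\le2/\sqrt\pi<c$. Any admissible affine rule has $t\ge0$, because $\mu_0$ is unbounded, and it satisfies $t^2\operatorname{Var}\mu_0\le s^2$. Moreover,

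$$\operatorname{Var}\mu_0=\operatorname{corr}(A_0,\mu_0)^2\,(1-\pi/4)\,s^2 .$$

If the correlation is at least $1/3$, then $t\le3/\sqrt{1-\pi/4}<6.48<c$.

### 3) A gap close to one

Let $T\ge2$. In each frame, independently, let $R_0=(S,B)$, where $S$ is uniform on $\{1,T\}$ and $B$ is independent of $S$ and uniform on $\{1,2\}$. Given $R_0$, let $D$ be Bernoulli with parameter $B/(T^2S)$, and put $A_0=SD$.

For small $t>0$ the rule $h=tS$ is admissible and satisfies $\min\{h,cA_0\}=tA_0$. Hence $V_c=1$.

On the other hand, $\mu_0=B/T^2$. By Theorem 3 with the observation $B$ in place of $R_0$, it suffices to bound $v_c(h)$ for admissible rules $h=h(B,W)$.

Let $\theta=\Pr(D=1)\le2/T^2$. Given $D=1$, the variable $S$ is independent of $(B,W)$ and equals $T$ with probability $1/(T+1)$. Consequently

$$\mathbb E[S\mid D=1]\le2,\qquad s^2=\theta T,\qquad \Pr(h>1\mid D=1)\le\tfrac43\Pr(h>1)\le2s^2\le\frac4T .$$

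Put $Y=\min\{h,cA_0\}$, which equals $hD$ when $h\le1$. By the Cauchy–Schwarz inequality,

$$\mathbb E[A_0Y1\{h\le1\}]\le2\,\mathbb EY\le2\sqrt{\theta\,\mathbb EY^2}=2s\sqrt{\mathbb EY^2/T},$$

$$\mathbb E[A_0Y1\{h>1\}]\le s\sqrt{\Pr(h>1\mid D=1)\ \mathbb EY^2}\le2s\sqrt{\mathbb EY^2/T}.$$

Both $A_0$ and $Y$ are nonnegative and vanish when $D=0$. Their covariance is therefore at most $\mathbb E[A_0Y]$, and each variance is at least $1-\theta$ times the corresponding second moment. It follows that

$$v_c(h)\le\frac{4}{(1-2/T^2)\sqrt T},$$

which is below $\eta$ for large $T$. ∎

## References

[1] Y. Ephraim and D. Malah, "Speech enhancement using a minimum mean-square error short-time spectral amplitude estimator," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 32, no. 6, 1984.

[2] C. H. Taal, R. C. Hendriks, R. Heusdens, and J. Jensen, "An algorithm for intelligibility prediction of time-frequency weighted noisy speech," *IEEE Trans. Audio, Speech, Lang. Process.*, vol. 19, no. 7, 2011.

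[3] L. Lightburn and M. Brookes, "SOBM: A binary mask for noisy speech that optimises an objective intelligibility metric," in *Proc. ICASSP*, 2015.

[4] M. Kolbæk, Z.-H. Tan, and J. Jensen, "Monaural speech enhancement using deep neural networks by maximizing a short-time objective intelligibility measure," in *Proc. ICASSP*, 2018.

[5] S.-W. Fu, T.-W. Wang, Y. Tsao, X. Lu, and H. Kawai, "End-to-end waveform utterance enhancement for direct evaluation metrics optimization by fully convolutional neural networks," *IEEE/ACM Trans. Audio, Speech, Lang. Process.*, vol. 26, no. 9, 2018.

[6] S.-W. Fu, C.-F. Liao, Y. Tsao, and S.-D. Lin, "MetricGAN: Generative adversarial networks based black-box metric scores optimization for speech enhancement," in *Proc. ICML*, 2019.

[7] M. Kolbæk, Z.-H. Tan, and J. Jensen, "On the relationship between short-time objective intelligibility and short-time spectral-amplitude mean-square error for speech enhancement," *IEEE/ACM Trans. Audio, Speech, Lang. Process.*, vol. 27, no. 2, 2019; arXiv:1806.08404.

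[8] S. Graetzer and C. Hopkins, "Intelligibility prediction for speech mixed with white Gaussian noise at low signal-to-noise ratios," *J. Acoust. Soc. Am.*, vol. 149, no. 2, 2021.

[9] Y. Chuan and L. Wu, "Centralizing-unitizing standardized high-dimensional directional statistics and its applications in finance," arXiv:1912.10709, 2019.

[10] T. Nakagawa *et al.*, "Denoising cosine similarity: A theory-driven approach for efficient representation learning," arXiv:2304.09552, 2023.

[11] G. De Waele, M. Wydmuch, K. Dembczyński, W. Kotłowski, and W. Waegeman, "On objective mismatch in molecular retrieval from tandem mass spectrometry," arXiv:2602.16507, 2026.

[12] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013, Ch. 3.

[13] N. Ye, K. M. A. Chai, W. S. Lee, and H. L. Chieu, "Optimizing F-measures: A tale of two approaches," in *Proc. ICML*, 2012.

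[14] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006, Ch. 10.

[15] R. J. McAulay and M. L. Malpass, "Speech enhancement using a soft-decision noise suppression filter," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 28, no. 2, 1980.
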